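# A Short Proof of Consistency for the Neural Network Estimator of a Finite Population Total

Claude

*Autonomous unpublished manuscript*

## Abstract

Were, Orwa and Otieno showed that a least squares neural network gives a consistent estimator of a finite population total. Their argument rests on the consistency of the fitted regression function, which they take from the theory of sieves. This paper gives a short proof that avoids that step. One derivative shows that the mean sample residual is small. One union bound, taken over single neurons, shows that the network has nearly the same mean in the sample as in the population. The only result quoted is Hoeffding's inequality. The theorem is obtained in full, under weaker assumptions and with a rate of convergence, and the network need not approximate the regression function.

## Keywords

Neural Networks, Finite Population Total, Consistency, Least Squares

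## 1. Introduction

A survey observes a variable $y_i$ on a sample $s$ of $n$ units from a population $U=\{1,\dots,N\}$, while auxiliary vectors $x_i\in\mathbb R^d$ are known for all units. The aim is to estimate the total

$$T=\sum_{i\in U}y_i. \tag{1}$$

The model-based approach fits a regression to the sample and replaces each unobserved value by its prediction. Dorfman [1] did this with a kernel smoother. Were, Orwa and Otieno [2] used a neural network. Their main result, Theorem 3.3 of [2], says that the error of the resulting estimator, divided by $N$, tends to zero in probability.

Their proof has two stages. The first is $L^2$ consistency of the fitted network, for which they refer to White [3], Franke and Diagne [4] and Shen *et al.* [5]; see also [6]. The second uses Bernstein's inequality to pass to the unsampled units. Most of the work lies in the first stage. It needs the networks to approximate the regression function, an entropy bound for whole networks, and a uniform law of large numbers for an unbounded squared loss. I know of no earlier proof of the theorem that avoids this stage.

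Model-assisted estimators do without a correct model by calibrating or by adding a residual correction [7] [8] [9]. It is classical that no correction is needed when the suitably weighted residuals already sum to zero, a property that Firth and Bennett [10] call internal bias calibration. Least squares with a free intercept has this property. In [2], however, the intercept shares an $\ell^1$ constraint with the other output weights, and the residuals need not sum to zero.

The main observation of this paper is that the mean residual is still at most of order $1/\Delta_n$, where $\Delta_n$ is the $\ell^1$ bound, however poorly the network fits. This makes both stages above unnecessary.

The techniques have precedents. Perturbing a sieve estimate in order to study a functional of it is the method of Shen [11]. Van der Laan, Benkeser and Cai [12] enlarge an $\ell^1$ bound so that score equations hold approximately. Reducing a network to one neuron through the $\ell^1$ norm of its output weights is standard [13], and Li, Gu and Ding [14] combine that reduction with the grid argument used below.

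## 2. Estimation of the Total Using a Neural Network

The superpopulation model is $y_i=m(x_i)+\varepsilon_i$, where $m(x)=E(y_i\mid x_i=x)$. Given an activation function $\psi$ and a weight vector $w\in\mathbb R^{d+1}$, define the neuron $\psi_w(x)=\psi\big(w\cdot(1,x)\big)$. For an integer $H_n\ge1$ and a number $\Delta_n>0$, let $O_n$ be the class of networks

$$f=v_0+\sum_{h=1}^{H_n}v_h\psi_{w_h},\qquad \sum_{h=0}^{H_n}|v_h|\le\Delta_n,\qquad \sum_{h=1}^{H_n}\|w_h\|_1\le H_n\Delta_n. \tag{2}$$

This is White's sieve, as in Equations (14) and (15) of [2]. The fitted network and the estimator are

$$\hat m_n\in\arg\min_{f\in O_n}\sum_{i\in s}\big(y_i-f(x_i)\big)^2,\qquad \hat T_{NN}=\sum_{i\in s}y_i+\sum_{i\in U\setminus s}\hat m_n(x_i). \tag{3}$$

### Regularity Notes on the Estimator

1) For each $n$ the parameter space in (2) is compact, so a minimiser exists when $\psi$ is continuous. Any measurable choice of minimiser may be used.

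2) The identifiability conventions of [2], namely irreducibility and the ordering of $v_1,\dots,v_{H_n}$, are not needed. They may be imposed without affecting the proof of the main theorem. Its only change of weights shifts $v_0$ and multiplies $v_1,\dots,v_{H_n}$ by a common positive number, which preserves both conventions.

3) As in the proof in [2], the set $s$ is fixed, and probabilities refer to the joint law of the pairs $(x_i,y_i)$. A sample drawn independently of these pairs is covered by conditioning on it.

## 3. Theoretical Properties of the Estimator

### 3.1. Assumptions

The dimension $d$ is fixed, and only the following assumptions are used.

1) The pairs $(x_i,y_i)$, $i\in U$, are independent, with a common distribution that does not depend on $n$.

2) $Ey_1^2<\infty$ and $E\|x_1\|_1<\infty$.

3) The function $\psi$ takes values in $[0,1]$ and is Lipschitz with constant $L$.

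All three hold in [2]. There the pairs are i.i.d., $m$ is bounded, and $\varepsilon_i$ and $x_i$ have finite second moments. The activation is Lipschitz and increases from $0$ to $1$.

For a function $g(x,y)$ and a nonempty set $A\subseteq U$, write

$$P_Ag=\frac1{|A|}\sum_{i\in A}g(x_i,y_i),$$

and let $Pg$ be the integral of $g$ under the law of $(x_1,y_1)$. Let $e=y-\hat m_n(x)$ denote the residual.

The first result is deterministic.

**Theorem 3.1.** *For any data,*

$$|P_se|\le\frac{P_s(y^2)}{4\Delta_n}. \tag{4}$$

*Proof.* Let $c=\pm\Delta_n$ and $0\le t<1$. The network $(1-t)\hat m_n+tc$ belongs to $O_n$, because its hidden weights are unchanged and its output weights have $\ell^1$ norm at most $(1-t)\Delta_n+t\Delta_n$. Its mean squared residual $P_s\big[(e-t(c-\hat m_n))^2\big]$ is therefore smallest at $t=0$. The derivative there is nonnegative, which gives

$$c\,P_se\le P_s(e\,\hat m_n).$$

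Finally, $4e\,\hat m_n\le(e+\hat m_n)^2=y^2$. Taking both signs of $c$ proves (4). ∎

The second result will be applied to a single neuron. It uses Hoeffding's inequality [15]: the mean $\bar Z$ of $j$ independent variables with values in $[-1,1]$ satisfies $\Pr(|\bar Z-E\bar Z|>t)\le2\exp(-jt^2/2)$ for all $t>0$.

**Theorem 3.2.** *Fix an integer $k\ge1$ and a function $\ell\ge0$ with $P\ell<\infty$. For each $n\ge2$, let $g_w$, $w\in[-n,n]^k$, be nonrandom measurable functions of $(x,y)$ such that $|g_w|\le1$ and $|g_w-g_{w'}|\le\ell\,\|w-w'\|_\infty$. Then, for $A=s$ and for $A=U$,*

$$E\sup_w|(P_A-P)g_w|=O\Big(\sqrt{\tfrac{\log n}{n}}\Big). \tag{5}$$

*Proof.* Let $G$ be the set of points of $[-n,n]^k$ whose coordinates are multiples of $1/n$, so that $|G|\le(3n^2)^k$. Put $M=\max_{w\in G}|(P_A-P)g_w|$ and $t=2\sqrt{(k+1)(\log n)/n}$. Since $|A|\ge n$, Hoeffding's inequality and a union bound give

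$$\Pr(M>t)\le(3n^2)^k\cdot2n^{-2(k+1)}=2\cdot3^kn^{-2}.$$

Rounding $w$ to $G$ changes $(P_A-P)g_w$ by at most $(P_A\ell+P\ell)/n$. Since $M\le2$, the left side of (5) is at most

$$t+4\cdot3^kn^{-2}+2P\ell/n.\qquad∎$$

### 3.2. Asymptotic Consistency

Theorem 3.3 of [2] asserts that $|T-\hat T_{NN}|/N\to0$ in probability when $n/N\to\pi\in(0,1)$, $H_n,\Delta_n\to\infty$ and

$$\Delta_n=o(n^{1/4}),\qquad H_n\Delta_n^4\log n=o(n),\qquad H_n\log n=o(\Delta_n^\alpha), \tag{6}$$

where $\alpha$ is a tail exponent of the errors. The middle condition and $\Delta_n\to\infty$ already imply

$$\Delta_n\to\infty,\qquad \Delta_n^2\log n=o(n),\qquad H_n\Delta_n\le n\ \text{ for large }n. \tag{7}$$

The following theorem therefore contains theirs.

**Theorem 3.3.** *Suppose that Assumptions 1)–3) and (7) hold. Then, as $n\to\infty$ with any $N\ge n$,*

$$\frac1N\,E|T-\hat T_{NN}|=O\Big(\frac1{\Delta_n}+\Delta_n\sqrt{\tfrac{\log n}{n}}\Big)\longrightarrow0. \tag{8}$$

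*In particular, $|T-\hat T_{NN}|/N\to0$ in probability.*

*Proof.* By (3), $T-\hat T_{NN}=NP_Ue-nP_se$. Hence

$$\frac{T-\hat T_{NN}}N=\Big(1-\frac nN\Big)P_se+(P_U-P_s)y-(P_U-P_s)\hat m_n. \tag{9}$$

By Theorem 3.1, the first term has mean absolute value at most $P(y^2)/(4\Delta_n)$.

Both $P_Uy$ and $P_sy$ have mean $Py$ and variance at most $P(y^2)/n$. So the second term has mean absolute value at most $2\sqrt{P(y^2)/n}$.

In the third term the intercept cancels. For large $n$, every hidden weight vector lies in $[-n,n]^{d+1}$, by (2) and (7). Linearity and the bound $\sum_h|v_h|\le\Delta_n$ then give

$$|(P_U-P_s)\hat m_n|\le\Delta_n\sup_{w\in[-n,n]^{d+1}}\Big(|(P_U-P)\psi_w|+|(P_s-P)\psi_w|\Big).$$

Theorem 3.2, with $g_w=\psi_w$ and $\ell=L(1+\|x\|_1)$, shows that the right side has expectation $O\big(\Delta_n\sqrt{(\log n)/n}\big)$.

Adding the three bounds proves (8). Markov's inequality gives convergence in probability. ∎

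This completes the proof of the main theorem. The argument has three further consequences.

1) *A rate without smoothness.* For $\Delta_n=(n/\log n)^{1/4}$ and any $H_n\le n/\Delta_n$, the bound (8) is $O\big(((\log n)/n)^{1/4}\big)$. The constant depends on $d$, but the exponent does not.

2) *Local minima suffice.* Theorem 3.1 uses only arbitrarily small $t$, and minimality is used nowhere else. Thus Theorem 3.3 holds for any measurably chosen local minimiser of the constrained problem.

3) *Design consistency.* Consider nonrandom populations with $P_U(y^2)$ and $P_U\|x\|_1$ bounded, and let $s$ be a simple random sample without replacement. Sample means are then unbiased, and $\operatorname{Var}(P_sy)\le P_U(y^2)/n$. Hoeffding's bound also holds for sampling without replacement [15, Section 6]. The same proof, with $P_U$ in place of $P$, gives (8) under the sampling design alone.

### 3.3. Mean Squared Error of the Fitted Network

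Nothing above uses consistency of $\hat m_n$. That result is Theorem 3.1 of [2] and is of separate interest. It also follows quickly from the grid bound.

**Theorem 3.4.** *Suppose that Assumptions 1)–3) hold, that $H_n,\Delta_n\to\infty$, and that $H_n\Delta_n^4\log n=o(n)$. Let $F$ be the law of $x_1$, and let $m$ lie in the $L^2(F)$ closure of $\bigcup_nO_n$. Then $E\int(\hat m_n-m)^2\,dF\to0$.*

*Proof.* Put $q_f=f^2-2yf$. The network $\hat m_n$ minimises $P_sq_f$ over $O_n$, and $Pq_f=\int(f-m)^2\,dF-\int m^2\,dF$. Therefore

$$\int(\hat m_n-m)^2\,dF\le\inf_{f\in O_n}\int(f-m)^2\,dF+2\sup_{f\in O_n}|(P_s-P)q_f|. \tag{10}$$

The infimum tends to zero, because each $O_j$ is contained in $O_n$ for all large $n$.

Let $b=(y/\Delta_n)\mathbf 1\{|y|\le\Delta_n\}$, so that $|b|\le1$. Every $f\in O_n$ satisfies $|f|\le\Delta_n$. Hence $q_f$ differs from $f^2-2\Delta_nbf$ by at most $2y^2\mathbf 1\{|y|>\Delta_n\}$.

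By (2), $f^2-2\Delta_nbf$ is a linear combination of functions of the five forms

$$1,\qquad b,\qquad \psi_w,\qquad b\psi_w,\qquad \psi_w\psi_{w'},$$

and the absolute values of its coefficients sum to at most $3\Delta_n^2$. For large $n$, both $w$ and $w'$ lie in $[-n,n]^{d+1}$. Theorem 3.2 applies to each of the five families, with $k=2d+2$ and $\ell=2L(1+\|x\|_1)$. The supremum in (10) therefore has expectation at most

$$O\Big(\Delta_n^2\sqrt{\tfrac{\log n}{n}}\Big)+4P\big(y^2\mathbf 1\{|y|>\Delta_n\}\big).$$

The first term tends to zero by the growth condition, and the second by dominated convergence. ∎

## 4. Conclusion and Recommendations

The neural network estimator of a total is consistent because least squares nearly matches the sample mean of $y$, and the $\ell^1$ bound carries the mean of the network from the sample to the population. The proof needs no approximation theorem, no entropy bound for whole networks and no truncation. It also removes the exponential tail conditions, the boundedness of $m$, the limit on the sampling fraction and the last condition in (6).

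The bound (8) is slower than the $n^{-1/2}$ rate of the sample mean, and it makes no claim about the efficiency gained from the auxiliary variables. That gain depends on how well the network approximates $m$. Theorem 3.1 holds with the same proof for weighted least squares and weighted means, so designs with unequal probabilities are a natural next case.
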